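# DIMENSION-FREE GRADIENT BOUNDS FOR THE 'SURROGATE PROBLEM' METHODOLOGY IN DISCRETE RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the surrogate problem methodology for allocating resources to $N$ users, a gradient is obtained by interpolating the costs of $N$ feasible integer neighbors of a continuous state. We ask how much larger this gradient must be than the largest cost change caused by transferring one resource. A poor choice of neighbors can make the ratio exponential in $N$, and systematic sampling can make it linear. We show that, under a single capacity constraint, the neighbors can always be chosen so that the ratio is at most an absolute, though very large, constant. The choice does not depend on the cost and takes polynomially many arithmetic operations. No such constant exists if the neighbor sets must be unimodular, if every surrogate cost must be continuous, or if there are two capacity constraints. In the first and last cases we obtain lower bounds of order $\log\log N$ for infinitely many $N$.

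## 1 Introduction

We consider the allocation of $K$ identical resources to $N$ users. The feasible set is

$$A_d=\Big\{r\in\mathbb Z_+^N:\ \sum_{i=1}^N r_i=K\Big\} \tag{1}$$

and the objective is to minimize $J_d(r)=E[L_d(r)]$, where $L_d(r)$ is a cost measured on a sample path. Gokbayrak and Cassandras [1] treat this problem on line by iterating on a continuous state $\rho$. They write $\rho$ as a convex combination of $N$ feasible integer neighbors, take the affine interpolant of the neighbors' costs as a "surrogate" cost $L_c$, and descend along its gradient. The neighbors come from an arbitrary basic solution of a linear program, and an example in [1] shows that the gradient depends on this choice. How large the gradient can become is not examined there, although the convergence analysis rests on bounds for the gradient and its estimation error.

If infeasible states may be evaluated, the difficulty disappears. Rounding up the components of $\rho$ one at a time gives a simplex of Kuhn's triangulation [3], and the interpolant is the Lovász extension [4]. Each partial derivative is then the effect of adding one resource. This construction underlies the later version of the methodology [2], as well as recent simulation optimization algorithms [5]. Its states, however, violate (1).

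Feasible sets of $N$ neighbors are provided by systematic sampling [6] and by greedy decompositions [7],[8]. We know of no gradient bound independent of $N$ for any such construction. Correlated sampling gives feasible roundings that vary slowly with $\rho$, with a logarithmic bound in [9] and a conditional constant bound in [10], but it does not restrict the number of states to $N$.

This leads to the following question. *Suppose that no transfer of a single resource changes the cost by more than one. Can $N$ feasible neighbors always be chosen so that the components of the surrogate gradient are bounded independently of $N$?* We show that they can. We also show that such a rule must give up two properties of Kuhn's triangulation, namely unimodularity and continuity. In particular, it cannot always use neighbors that are connected to one another by single transfers.

Section 2 defines the amplification of a neighbor set. Section 3 constructs sets of bounded amplification, with one proof deferred to the Appendix, and Section 4 gives the consequences for the algorithm of [1]. Section 5 treats unimodular and continuous rules. Section 6 shows that the result fails under two capacity constraints.

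## 2 Neighbor sets and gradient amplification

As in [1], we assume that $\rho$ has no integer components. Let $x=\rho-\lfloor\rho\rfloor$ and $m=\sum_i x_i$, so that $m$ is an integer between $1$ and $N-1$. The feasible neighbors of $\rho$ are the vectors $\lfloor\rho\rfloor+u$ with $u$ in

$$V=\Big\{u\in\{0,1\}^N:\ \sum_i u_i=m\Big\}.$$

We refer to $u$ itself as a state and write $L(u)=L_d(\lfloor\rho\rfloor+u)$. The convex hull of $V$ is denoted by $X$. The number of transfers separating two states is $d(u,u')=\frac12\|u-u'\|_1$, and the largest effect of one transfer is

$$\Delta(L)=\max\{|L(u)-L(u')|:\ u,u'\in V,\ d(u,u')=1\}.$$

**Definition 1** *A selection for $x$ is a set $S$ of $N$ affinely independent states whose convex hull contains $x$.*

These are the sets $\mathcal N_N(\rho)$ of [1]. Given $S$, the gradient $\nabla L_c$ is the unique vector $\beta$ with

$$\beta\cdot(u-u')=L(u)-L(u')\quad(u,u'\in S),\qquad \sum_i\beta_i=0. \tag{2}$$

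The derivative along a transfer from user $j$ to user $i$ is $\beta_i-\beta_j$. We therefore measure vectors by $\operatorname{osc}\beta=\max_i\beta_i-\min_i\beta_i$.

**Definition 2** *A vector $g\in\mathbb R^N$ is admissible for $S\subset V$ if $|g\cdot(u-u')|\le d(u,u')$ for all $u,u'\in S$. The amplification $\Lambda(S)$ is the supremum of $\operatorname{osc}g$ over admissible vectors.*

This is an $\ell_1$ analogue of the quantity in Jamet's condition for finite elements [11]. The unit vector $e_1$ is always admissible, so $\Lambda(S)\ge1$.

**Lemma 2.1** *(a) For a selection $S$, $\Lambda(S)$ is the least constant such that $\operatorname{osc}\nabla L_c\le\Lambda(S)\Delta(L)$ for all costs $L$. (b) If $|S|\le N$, $x\in\operatorname{conv}S$ and $\Lambda(S)<\infty$, then $S$ is a selection for $x$.*

**Proof.** If $\Delta(L)\le1$, then (2) shows that $\nabla L_c$ is admissible. Conversely, for admissible $g$, McShane's extension [12] $L(w)=\min_{u\in S}[g\cdot u+d(u,w)]$ has $\Delta(L)\le1$ and equals $g\cdot u$ on $S$. Its gradient differs from $g$ by a constant vector. In (b), only constant vectors can be orthogonal to all differences of states in $S$. These differences therefore span a space of dimension $N-1$. ■

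When two states differ from a common vector $u$ by two units each, as in the next lemma, it is convenient to regard them as edges of a graph on the users.

**Lemma 2.2** *If a selection $S$ contains the states $u+e_{i_{j-1}}+e_{i_j}$, $j=1,\dots,2t$, for some vector $u$ and distinct users $i_0,\dots,i_{2t}$, then $\Lambda(S)\ge t$.*

**Proof.** Give cost $1$ to these states for odd $j$, and cost $0$ to all other states. Then $\Delta(L)\le1$, and (2) gives $\beta_{i_0}-\beta_{i_{2t}}=t$. ■

**Example 1:** Let $N$ be odd, $m=2$ and $x_i=2/N$. Systematic sampling selects the pairs $\{i,i+(N-1)/2\}$ modulo $N$. They form a cycle through all users, so $\Lambda\ge(N-1)/2$.

**Example 2:** Let $m=3$. Let $S$ consist of the four triples in $\{1,2,3,4\}$ and the triples $\{i,i+1,i+3\}$ for $2\le i\le N-3$. This is a selection for its barycenter. Take a non-real root $\zeta$ of $\zeta^3+\zeta+1$, for which $|\zeta|>1.2$, and put $g_i=\operatorname{Re}\zeta^i$. Then $g\cdot u=0$ on all of $S$ except three triples in $\{1,2,3,4\}$. A fixed multiple of $g$ is therefore admissible, and $\Lambda(S)=\Omega(1.2^N)$.

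## 3 Construction of selections with bounded amplification

Fix a *base* state $v\in V$. Users with $v_i=0$ are *receivers* and users with $v_i=1$ are *donors*; these are the two *sides*. The *demand* of user $i$ is $z_i=|x_i-v_i|$. The two sides have equal total demand.

A set $U$ with equally many receivers and donors defines a state $v^U$, obtained by flipping the components of $v$ in $U$. A *schedule* is a list of such sets with nonnegative durations. A user's *service* is the total duration of the sets containing it, and its *residual* is its demand minus its service. The total residuals of the two sides are always equal. If all residuals vanish and the total duration is at most $1$, then $x$ is a convex combination of $v$ and the states $v^U$.

Our basic tool is Kuhn's construction applied to transfers. Take $k$ disjoint receiver-donor pairs with *amounts* $a_1\ge\dots\ge a_k\ge a_{k+1}=0$. Their *chain* schedules the union of the first $j$ pairs for a duration $a_j-a_{j+1}$, for each $j$. It uses $k$ states, takes time $a_1$, and serves each pair by its amount. Consecutive states, starting from $v$, differ by one transfer. Hence any vector admissible for $v$ and these states satisfies

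$$|g_i-g_{i'}|\le1\quad\text{for every pair }\{i,i'\}\text{ of the chain.} \tag{3}$$

We first treat points that stay away from the boundary of $X$.

**Proposition 3.1** *For each $c\in(0,\frac12]$ there is a constant $C(c)$ with the following property. For all $N$ and $m$, all $x\in X\cap[c,1-c]^N$ and all $v\in V$, some selection $S$ for $x$ contains $v$ and has $\Lambda(S)\le C(c)$. For fixed $c$, it can be found in polynomially many arithmetic operations.*

**Proof.** See the Appendix.

The construction there uses a small number of long moves. A move of length $l$ contributes an uncertainty $l$ to (2), but it is arranged to determine the common value of $g$ on a group of about $l$ users. The uncertainty per user is then bounded. Chains tie the members of each group together.

To reduce general points to this case, we remove small demands by a *loading procedure*. Call the users on one side *hubs*, and call their largest current residual the *level* $\ell$. The users on the other side, the potential *leaves*, are taken in increasing order of demand.

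1. Let $z$ be the demand of the next leaf. List the hubs with residual greater than $\ell-z$, and open a new chain.
2. Pair the listed hubs, one at a time, with the next leaves. The amount of a pair is the whole demand of its leaf. When the list is exhausted, return to 1.

The procedure stops as soon as the next leaf has demand greater than one tenth of the current level. The level stays positive and the total residuals are equal, so this happens before the leaves run out.

**Lemma 3.1** *At any moment of the procedure, let $\ell_0$ and $\ell$ be the initial and current levels, and let $s$ be the largest demand served so far (zero if none). Then $s\le\ell/9$, every hub used so far has residual at least $0.8\ell$, and the chains take total time at most $\ell_0-\ell+2s$.*

**Proof.** The level was at least $10s$ before the last leaf was served, and it then dropped by at most $s$. If a chain is opened at level $\ell'\ge\ell$, its hubs have residual at least $0.9\ell'$, and each loses at most $0.1\ell'$. This proves the first two claims.

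Let $s_1,\dots,s_n$ be the smallest amounts in the successive chains. For $j<n$, chain $j$ lowers the level by at least $s_j$ and takes time at most $s_{j+1}$. The last chain takes time $s$. The total is at most $\sum_{j<n}s_j+2s\le\ell_0-\ell+2s$. ■

We can now prove the main result.

**Theorem 3.1** *There is an absolute constant $C$ such that, for all $N$ and $m$, every $x\in X\cap(0,1)^N$ has a selection $S$ with $\Lambda(S)\le C$. It can be computed from $x$ in polynomially many arithmetic operations.*

**Proof.** Let $v$ indicate $m$ largest components of $x$. If $a$ and $b$ are the largest demands of a receiver and a donor, then $a+b\le1$. Put $C_0=C(1/75)$.

*Step 1. Remove small demands.* Run the loading procedure twice, each time on the original demands. Let the final level be $\lambda$ with donors as hubs and $\lambda'$ with receivers as hubs. Complementing all vectors exchanges the sides and preserves $\Lambda$, so we may assume $\lambda\le\lambda'$.

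Keep the whole first run. Keep the initial part of the second run in which the donors with demand at most $\lambda/10$ are served. All such donors are served, since $\lambda\le\lambda'$. By Lemma 3.1, every leaf served in the parts kept has demand at most $\lambda/9$, and every hub used retains at least $0.8\lambda$. Thus no user has both roles, and the two parts can be combined.

Discard the served leaves. Let $\ell$ be the largest residual of a receiver, which is the level reached by the truncated second run. The time used is at most

$$(b-\lambda+2\lambda/9)+(a-\ell+\lambda/5)\le1-\ell-\lambda/2.$$

The remaining users therefore satisfy the following condition.

**(R):** Every residual is at least $\lambda/10$, every donor's residual is at most $\lambda$, $\ell\ge\lambda$, and the unused time is at least $\ell+\lambda/2$.

*Step 2. Reduce large residuals.* Repeat the following while $\ell>7\lambda$. Let $Q$ be the set of receivers with residual greater than $\ell-3\lambda$, and put $k=|Q|$. The donors have total residual greater than $4k\lambda$. We can therefore choose greedily a set $G$ of donors with total residual $k\theta$, where $2\lambda\le\theta\le3\lambda$.

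Divided by $\theta$, the residuals on $G$ lie in $[1/30,1/2]$ and sum to $k$. Proposition 3.1, with any base, writes this vector as a convex combination of $|G|$ subsets $U\subset G$ of size $k$, with amplification at most $C_0$. Schedule each $Q\cup U$ for $\theta$ times the weight of $U$.

This serves $G$ completely, and we discard it. The time used is $\theta$, the value $\ell$ drops by $\theta$, and members of $Q$ retain more than $\lambda$. Hence (R) is preserved.

*Step 3. Serve the remaining set $R$.* Now $\lambda\le\ell\le7\lambda$. Put $\theta=\ell+\lambda/2$. Divided by $\theta$, all residuals lie in $[1/75,14/15]$. Apply Proposition 3.1 on the user set $R$, with base $v|_R$, to the point having these scaled residuals as demands. Multiply the resulting durations by $\theta$. By (R) there is enough time, so the schedule is complete.

*Step 4. Bound the amplification.* Let $S$ consist of $v$ and all scheduled states. Steps 1 and 2 use one state per discarded user, and Step 3 uses $|R|$ states including $v$. Thus $|S|\le N$.

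Let $g$ be admissible for $S$. Its oscillation is at most $C_0$ on $R$ and on each set $G$. Comparing $v^{Q\cup U}$ with $v$ shows that the averages of $g$ on $Q$ and on $U$ differ by at most $1$. Since $Q\subset R$, the values of $g$ on $G$ are within $C_0+1$ of its range on $R$. The hub of each leaf lies in $R$ or in some $G$, so (3) puts every value of $g$ within $C_0+2$ of that range. Therefore $\Lambda(S)\le3C_0+4$, and $S$ is a selection by Lemma 2.1(b).

Apart from sorting and elementary arithmetic, the construction uses Proposition 3.1 at most $N$ times. ■

## 4 Use in the optimization algorithm

The algorithm of [1] accepts any selection. Its enumeration of $V$ and its linear program can therefore be replaced by Steps 1-3 above. The number of cost estimates per iteration remains $N$. Let $J(u)=E[L(u)]$, and let $\nabla J_c$ be defined from $J$ by (2).

**Corollary 4.1** *With the selection of Theorem 3.1,*

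$$\|\nabla L_c\|_\infty\le C\Delta(L),\qquad \|\nabla L_c-\nabla J_c\|_\infty\le C\Delta(L-J)$$

*on every sample path. If each of the $N$ cost estimates has standard deviation at most $\sigma$, then, whatever their correlations, each component of $\nabla L_c$ has standard deviation at most $2C\sigma$.*

**Proof.** The gradient is linear in $L$ and its components sum to zero, so the first two bounds follow from Lemma 2.1(a). Apply the first to all costs with values $\pm\frac12$. It follows that each component is a linear combination of the $N$ estimates with coefficients of total absolute value at most $2C$. The triangle inequality for standard deviations completes the proof. ■

**Remark.** These bounds control the quantities in assumptions (H2) and (E2) of [1]. They do not imply the unimodality assumption (H1), and we make no new claim of convergence.

## 5 Unimodular and continuous selections

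### 5.1 Unimodular selections

A selection is *unimodular* if the differences of its states generate all integer vectors with zero sum. Every selection connected by single transfers is unimodular, because its transfers include a spanning tree on the users. For generic $x$, this covers systematic sampling.

The greedy decompositions of [7],[8] are also unimodular for generic $x$. Each of their states, except the last, differs from all later ones in a component where the later ones agree. This gives a triangular matrix with diagonal entries $\pm1$.

The obstruction for such selections is arithmetic. Let $F_n$ be the Fibonacci numbers, with $n\ge4$, and put $p=F_{n-1}/F_n\le2/3$. We recall a classical estimate.

**Lemma 5.1** *If $j,l$ are integers and $0<|j|\le F_n/2$, then $|l-jp|\ge1/(4|j|)$.*

**Proof.** Put $\epsilon=l-jp$; we may assume $|\epsilon|\le\frac12$. The nonzero integer $l^2+lj-j^2$ equals $j^2(p^2+p-1)+\epsilon(2jp+j+\epsilon)$. Cassini's identity gives $|p^2+p-1|=F_n^{-2}$. Hence $1\le\frac14+3|j||\epsilon|$. ■

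**Theorem 5.1** *Let $N=F_n$, $m=F_{n-1}$ and $x_i=p$ for all $i$. Every unimodular selection $S$ for $x$ satisfies $\Lambda(S)\ge(\frac14-o(1))\log_2\log_2N$.*

**Proof.** Write $\Lambda=\Lambda(S)$ and $h=\sum_i(e_i-e_1)$. By unimodularity, $h=\sum_{u\in S}\mu_uu$ with integers $\mu_u$ summing to zero. For every function $L$ on $S$ that is $1$-Lipschitz with respect to $d$, we have $\sum_u\mu_uL(u)=\nabla L_c\cdot h\le N\Lambda$. By linear programming duality, there is a flow on $S$ with net inflows $\mu$ and with cost at most $N\Lambda$ under the lengths $d$. A basic optimal flow is carried by a spanning tree, which we root arbitrarily.

For a tree edge $e$, let $\delta_e$ be the child state minus the parent state. Let $\psi_e$ be the sum of $\mu$ over the subtree below $e$, and let $w_e$ be the sum of the barycentric coordinates of $x$ over that subtree. Then

$$h=\sum_e\psi_e\delta_e,\qquad\sum_e|\psi_e|\,\|\delta_e\|_1\le2N\Lambda. \tag{4}$$

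Moreover $x=ph+me_1$, and $me_1$ has integer barycentric coordinates. Thus $w_e\equiv p\psi_e\pmod 1$.

For $0<|j|<N/2$, let $T_j$ be the set of edges with $\psi_e\equiv j\pmod N$. Since $m$ and $N$ are coprime, these are exactly the edges for which $w_e$ equals the fractional part of $pj$. That number is at least $1/(4|j|)$ by Lemma 5.1. The topmost edges of $T_j$ have disjoint subtrees, so there are at most $4|j|$ of them. Below each, the edges of the same positive weight form a single downward path. The vectors $\delta_e$ telescope along these paths, so $\|\sum_{e\in T_j}\delta_e\|_\infty\le4|j|$.

Now let $k\ge54\Lambda$ be an integer with $k^4<N/2$, and put

$$y=\sum_{0<|j|\le k}j\sum_{e\in T_j}\delta_e,\qquad y'=\sum_{e:\ k<|\psi_e|\le k^4}\psi_e\delta_e.$$

Both vectors have zero sum, and $\|y\|_\infty\le8k^3$. Let $Z$ consist of user $1$ and the supports of all $\delta_e$ with $|\psi_e|>k^4$. By (4),

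$$|Z|\le1+2N\Lambda/k^4\le3N\Lambda/k^4\le N/(18k^3).$$

For $i\notin Z$ we have $y_i+y_i'=h_i=1$. Summing over these users gives

$$N-|Z|\le8k^3|Z|+\tfrac12\|y'\|_1,$$

and hence $\|y'\|_1\ge N$. Thus the edges with $k<|\psi_e|\le k^4$ contribute at least $N$ to the second sum in (4).

At most $2\Lambda$ disjoint ranges can do so. Starting from $k=\lceil54\Lambda\rceil$ and repeatedly taking fourth powers, we obtain

$$4^{2\Lambda+1}\log_2\lceil54\Lambda\rceil\ge\log_2(N/2),$$

which gives the stated bound. ■

**Remark.** There are finitely many selections and their convex hulls are closed. Any selection for a point sufficiently near $x$ is therefore a selection for $x$. Hence the bound holds on an open set, and it survives a sufficiently small perturbation of the state.

### 5.2 Continuous surrogate costs

A *rule* assigns a selection $S(x)$ to each $x\in X\cap(0,1)^N$. Let $\alpha(x)\in\mathbb R^V$ be the resulting barycentric coordinates, so that $L_c(x)=\sum_u\alpha_u(x)L(u)$. The rule is *continuous* if $L_c$ is continuous for every cost $L$. Every triangulation of $X$ with vertices in $V$ gives such a rule.

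The next proof adapts the use of Ramsey's theorem in [13]. It also uses Balinski's theorem [14]: every vertex of the polytope of nonnegative edge weights on a graph, summing to $1$ at each node, has components in $\{0,\frac12,1\}$.

**Theorem 5.2** *For every $C\ge1$ there is an $N_0$ such that, if $N\ge N_0$ and $2\le m\le N-2$, no continuous rule has $\Lambda(S(x))\le C$ for all $x$.*

**Proof.** Suppose that such a rule exists. If $L$ has values $\pm\frac12$, then $L_c$ is continuous and agrees at each point with one of finitely many affine functions, each having a gradient of oscillation at most $C$. Restricting to a segment gives $|L_c(x)-L_c(x')|\le\frac C2\|x-x'\|_1$. Maximizing over $L$,

$$\|\alpha(x)-\alpha(x')\|_1\le C\|x-x'\|_1. \tag{5}$$

Thus $\alpha$ extends to all of $X$. By finiteness, the support of each $\alpha(x)$ still lies in a selection with amplification at most $C$.

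By complementation, assume $m\le N/2$. Fix $m-2$ components at $1$, and fix an integer $k>64C^2(C+1)$. For a set $U$ of $k$ other users, let $x^U$ equal $2/k$ on $U$ and $0$ on the remaining unfixed users. The states in the support of $\alpha(x^U)$ are the edges of a graph $\Gamma_U$ on $U$.

The weights $\frac k2\alpha(x^U)$ sum to $1$ at each node, and the edge vectors are linearly independent. By Balinski's theorem, each positive weight is at least $\frac12$. It follows from (5) that exchanging one member of $U$ changes at most $4C$ edges. Also, $\Gamma_U$ has at least $k/2$ edges.

Color each $U$ by the ordered isomorphism type of $\Gamma_U$. For large $N$, Ramsey's theorem gives $k+1$ users all of whose $k$-subsets have the same type. Relabel them $1,\dots,k+1$ in order, and put $\Gamma=\Gamma_{\{1,\dots,k\}}$. Let $\pi_j$ fix each $i<j$ and send each $i\ge j$ to $i+1$. The subset omitting $j$ has graph $\pi_j(\Gamma)$. Thus each $\pi_j$ sends at most $4C$ edges of $\Gamma$ outside $\Gamma$.

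Partition the edges into maximal runs $\{a,a+t\},\{a+1,a+t+1\},\dots$. The map $\pi_1$ sends the last edge of each run outside $\Gamma$, so there are at most $4C$ runs. Some run, starting at $\{a,a+t\}$, has $l\ge k/(8C)$ edges.

Put $j=a+\min(l,t)$. Each of $a,\dots,j-1$ has a neighbor that is at least $j$, and $\pi_j$ sends the edge to its largest neighbor outside $\Gamma$. Hence $\min(l,t)\le4C$. Since $l>4C$, we have $t\le4C$.

The run therefore contains the path $a,a+t,a+2t,\dots$, with at least $l/t\ge k/(32C^2)$ edges. Lemma 2.2 gives $C\ge\lfloor k/(64C^2)\rfloor$, contrary to the choice of $k$. ■

## 6 Feasible sets with two capacity constraints

The methodology of [1] also applies when the users form two classes, each with its own capacity constraint. Transfers then take place within a class, and we define $\Lambda(S)$ by comparing $\beta_i$ and $\beta_j$ only for users of the same class. Theorem 3.1 does not extend to this setting.

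Let the classes have sizes $N_1=F_{n-1}$ and $N_2=F_n$. Let $x$ equal $1/N_1$ on the first class and $1/N_2$ on the second. A feasible neighbor is an edge between the classes. A selection now consists of $N_1+N_2-1$ affinely independent neighbors. It is therefore a spanning tree with nonnegative edge weights summing to $x_i$ at each user $i$.

**Theorem 6.1** *Every selection for this point has $\Lambda(S)\ge\lfloor\frac12\log_2\log_5N_2\rfloor$.*

**Proof.** Root the tree, and let its height be $H$. A proper subtree with $l$ users of the first class and $j$ of the second hangs from an edge of weight $|l-jp|/N_1$. If its size is at most $k\le N_2/2$, this weight is at least $1/(4kN_1)$, by Lemma 5.1 or directly when $j=0$. Hence a user has at most $4k$ children with subtrees of size at most $k$.

Suppose that $5^{2^H}<N_2$. Since $4k^2+1\le5k^2$, induction shows that a subtree of height $t\le H$ has size at most $5^{2^t-1}$. This is impossible for the whole tree. The tree thus contains a path with at least $\log_2\log_5N_2$ edges. The endpoints of a path of even length are in the same class, so the proof of Lemma 2.2 applies. ■

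## 7 Conclusions

Under one capacity constraint, a surrogate gradient can always be formed from $N$ feasible states with only a constant loss relative to the effect of a single transfer. Any rule achieving this for all $N$ must use selections that are not unimodular, and must produce discontinuous surrogate costs for some $L$. With two capacity constraints, no such rule exists.

Our constant is far too large for practical use, and we have not tried to optimize it. Its best value remains open. We also do not know whether the bounds of order $\log\log N$ are tight, or how fast the amplification of the best continuous rule grows.

## APPENDIX

**Proof of Proposition 3.1:** The ray from $v$ through $x$ leaves $X$ through a facet not containing $v$. Carathéodory's theorem in that facet gives a selection for $x$ containing $v$. For bounded $N$ there are only finitely many selections, so we may assume that $N$ is large in terms of $c$. All implied constants below depend only on $c$.

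Every demand lies in $[c,1-c]$, so each side has at least $cN$ users. Set

$$q=\lfloor N^{1/6}\rfloor,\qquad M=\lceil100N/(cq^2)\rceil,\qquad\tau=1-c/2.$$

The schedule will consist of $q$ sets, called *slots*, together with some chains. Slots are indexed by $0,\dots,q-1$ modulo $q$, and each will have duration about $\tau/q$. A count or sum is *signed* if receivers enter positively and donors negatively. The argument has five steps.

**Step 1. Define service patterns.** For an integer $k$ with $cq/2\le k\le(1-c/2)q$, form a list $\mathcal P_k$ of $k$-element sets of slots, keeping repetitions. For each $r=1,\dots,q-1$, include the following sets.

- If $r\le k$, include the $q-r$ sets $[0,r)\cup I$, where $I$ runs through the rotations of an arc of $k-r$ slots in $[r,q)$, regarded as a cycle.
- If $r>k$, include the $r$ rotations of an arc of $k$ slots in $[0,r)$, regarded as a cycle.

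Then $|\mathcal P_k|\le q^2$, and each pattern is a union of at most three intervals. For a fixed $r$, the number of patterns containing slot $s$ is constant on $[0,r)$ and on $[r,q)$. It drops at $r$ by $q-k$ in the first case and by $k$ in the second. For the whole list, this number therefore drops by at least $cq/2$ at each of $s=1,\dots,q-1$.

**Step 2. Divide the users into groups.** Put $k_i=\lfloor qz_i/\tau\rfloor-1$. This lies in the range allowed in Step 1, and

$$\tau/q\le z_i-k_i\tau/q<2\tau/q. \tag{6}$$

Set aside $2qM$ users on each side. From the rest, form as many *batches* as possible, where a batch consists of $q|\mathcal P_k|$ users on one side with the same value $k_i=k$. Fewer than $q^4$ users are left over on each side. Users in batches are *regular*, and all others are *flexible*. There are $O(N/q)$ flexible users.

Label the users of a batch by the pairs $(P,b)$, where $P\in\mathcal P_k$ and $0\le b<q$. Serve user $(P,b)$ in the slots $P+b$.

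Group $E_b$ consists of all regular receivers with second label $b$, together with $M$ flexible users of each side. A further group $E_*$ consists of all regular donors and the remaining flexible users. It has between $qM$ and $2qM$ flexible users on each side.

Let $\phi(s)$ be the number of regular users of $E_0$ in slot $s$. The corresponding number for $E_b$ is $\phi(s-b)$. There are at least $cN/(2q^3)$ batches of receivers, so Step 1 gives

$$h_r:=\phi(r-1)-\phi(r)\ge\frac{c^2N}{4q^2},\qquad r=1,\dots,q-1. \tag{7}$$

Hence $\Phi=\sum_s\phi(s)\ge c^2N/16$. Every slot contains $\Phi$ regular receivers, and every slot contains the same number $\Psi$ of regular donors.

**Step 3. Determine the slot durations.** Let $D_b$ be the signed demand of $E_b$. This group has at most $N/q$ regular users, whose values $k_i$ sum to $\Phi$. By (6), $D_b=\tau\Phi/q+O(N/q^2)$.

Let $f_b$ be an integer nearest to $D_b/\tau-\Phi/q$, so that $f_b=O(N/q^2)$. In Step 4 we arrange that the signed number of flexible users of $E_b$ in each slot is $f_b$. The signed number of all users of $E_b$ in slot $s$ will then be

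$$\chi_b(s)=\phi(s-b)+f_b.$$

The sum $Y=\sum_b\chi_b(s)$ does not depend on $s$. We have $Y=\Omega(N)$ and $\sum_b|\chi_b(s)|=O(N)$.

We claim that, for any real numbers $\gamma_b$, the function $y(s)=\sum_b\gamma_b\chi_b(s)$ satisfies

$$\max_b|\gamma_b|=O\Big(\frac qN\max_s|y(s)-y(s-1)|+\frac{|y(0)|}N\Big). \tag{8}$$

Indeed,

$$y(s)-y(s-1)=\sum_{r=1}^{q-1}h_r(\gamma_s-\gamma_{s-r}).$$

Evaluate this at an index where $\gamma$ is largest and at one where it is smallest, and subtract. By (7),

$$\frac{c^2N}{4q}\operatorname{osc}\gamma\le2\max_s|y(s)-y(s-1)|.$$

Together with $y(0)=Y\gamma_0+O(N\operatorname{osc}\gamma)$, this proves (8).

In particular, the matrix $(\chi_b(s))$ is invertible, and the entries of its inverse are $O(q/N)$. Define the slot durations $w_s$ by

$$\sum_s\chi_b(s)w_s=D_b,\qquad b=0,\dots,q-1. \tag{9}$$

The constant vector $\tau/q$ satisfies each equation to within $\frac12$. Hence $w_s=\tau/q+O(q^2/N)=\tau/q+O(q^{-4})$.

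It follows that $0<w_s<1/q$ and that $W=\sum_sw_s=\tau+O(q^{-3})$. By (6), every regular user now has residual in $(0,2/q)$.

Summing (9) shows that the signed demand of $E_*$ is $-YW$. Put $f_*=\Psi-Y$. For every group, including $E_*$, we then have

$$\text{signed demand}-\text{signed service of regular users}=fW, \tag{10}$$

where $f$ is the integer $f_b$ or $f_*$ belonging to the group.

**Step 4. Complete the schedule.** We first build a spanning tree in each group, with every edge joining a receiver to a donor. The numbers of flexible users on the two sides are within a factor of two. Partition these users into stars, each having its center on the smaller side and one or two leaves. Arrange the stars in a $\lfloor\sqrt q\rfloor$-ary tree of depth at most $13$. Join the center of each star to a leaf of its parent star.

Call the edges constructed so far *inner* edges. Attach the regular users, as evenly as possible, to flexible users of the opposite side by *outer* edges. Each flexible user receives at most $\lceil cq/100\rceil$ outer edges. The resulting tree has diameter $O(1)$ and maximum degree at most $cq/50$.

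Give each outer edge an amount equal to the residual of its regular user. Give all inner edges of the group a common provisional amount $\nu\in[3/q,4/q]$. The *target* $t_i$ of a flexible user is $z_i$ minus the amounts on its edges. Thus $0<t_i\le1-c$.

There are at least $M\ge q$ inner edges, each with one receiver endpoint. As $\nu$ varies, the total target of the flexible receivers therefore covers an interval of length at least $1>W$. Choose $\nu$ so that this total is $f^+W$ for an integer $f^+$. Every edge contributes equally to both sides, so (10) shows that the total target of the flexible donors is $(f^+-f)W$.

Assign flexible users to slots by a rounded form of McNaughton's wrap-around rule [15], separately on each side. List them in a depth-first preorder of the inner tree, and lay their targets end to end. Tile the resulting interval by repeated copies of the sequence of slots. The number of copies is an integer, by the choice of $\nu$. Move each endpoint down to the nearest slot boundary, and serve each user in the slots between its endpoints.

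A user's interval has length less than $1-c+1/q<W$, so no slot is assigned to it twice. Every slot receives $f^+$ flexible receivers and $f^+-f$ flexible donors from the group, as required in Step 3. Over all groups, the signed count in each slot is $Y-\Psi+f_*=0$. Each slot therefore defines a feasible state $u^s$.

For any consecutive users on one side, total service differs from total target by less than $1/q$. For a whole side, the two totals agree. We can therefore adjust the inner amounts, in a unique way, so that the amounts at each flexible user sum to its residual. The adjustment on an edge is, up to sign, the signed sum of target minus service over the subtree below it. That subtree is consecutive in both lists, so the adjustment is less than $2/q$ in absolute value. All amounts now lie in $(0,6/q)$.

The trees form a forest, whose edges can be split into at most $cq/50$ matchings. Schedule one chain for each matching. Every demand is now met, and the total time is at most $W+6c/50<1$.

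**Step 5. Bound the amplification.** Let $S$ consist of $v$, the $q$ slot states and the chain states. There are $q+1$ groups, so the forest has $N-q-1$ edges. Thus $|S|\le N$ and $x\in\operatorname{conv}S$.

Let $g$ be admissible for $S$. By (3) and the bounded diameter of the trees, $g$ is within $O(1)$ of a constant on each group. After adding a constant to $g$, we may take these constants to be $0$ on $E_*$ and $\gamma_b$ on $E_b$. Define $y$ from $\gamma$ as in Step 3.

Each pattern has at most six boundaries, and a batch contains all of its shifts. Hence at most $6N/q$ regular users change status between consecutive slots. Including the flexible users, we obtain $d(u^s,u^{s-1})=O(N/q)$. Admissibility now gives

$$y(s)-y(s-1)=g\cdot(u^s-u^{s-1})+O(N/q)=O(N/q),$$

$$y(0)=g\cdot(u^0-v)+O(N)=O(N).$$

By (8), every $\gamma_b$ is $O(1)$. Thus $\Lambda(S)=O(1)$, and $S$ is a selection by Lemma 2.1(b).

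The construction requires only sorting, rounding, operations on trees, and the solution of the $q\times q$ system (9). It therefore takes polynomially many arithmetic operations. ■
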